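# Optimal regularity and a-priori error bounds for planar Poisson control problems with gradient constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed control of the Poisson equation with a quadratic cost, no control bounds, and a pointwise bound on the Euclidean norm of the gradient of the state. In two dimensions, for desired states in $L^q$ with $q>2$, the optimal control is shown to be locally Hölder continuous with exponent $\frac12$. This holds up to the boundary on rectangles and on smooth convex domains of positive curvature. The exponent is optimal even for smooth data, and in three dimensions smooth data can produce a discontinuous control. On rectangles we deduce that Lagrange elements of degree $k\ge2$ on quasi-uniform meshes approximate the control in $L^2$ with order $\frac{2k}{2k+1}$.

**Mathematics Subject Classification (2020).** Primary 49N60; Secondary 35J86, 49J20, 65N30.

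**Keywords.** Elliptic optimal control problem, gradient constraints, optimal regularity, error estimates.

## 1. Introduction

Pointwise bounds on the gradient of the state occur in optimal control when stresses or temperature gradients have to be limited. The associated multiplier is a vector measure whose divergence enters the adjoint equation, so that this equation gives very little regularity for the control. Deckelnick and Hinze [9] therefore allow for jumps of the control when choosing a discretization. The orders of convergence which they prove or review for the control do not exceed $\frac12$. In their test example, however, the jump is accompanied by an additional discontinuous source in the state equation. This leaves open which singularities the constraint itself can create.

We study this question for the Poisson equation with the usual $L^2$ cost and without control bounds. The answer depends on the dimension.

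- In two dimensions there are no interior jumps. If the desired state is in $L^q$, $q>2$, then the control is in $C^{1/2}_{loc}$ and the state is in $C^{2,1/2}_{loc}$ (Theorem 3.8). Nothing is assumed about the active set. The result is global on rectangles and on smooth convex domains of positive curvature (Theorem 3.9).
- The exponent $\frac12$ cannot be improved, even for a smooth desired state (Theorem 5.2).
- In three dimensions the control can be discontinuous for a smooth desired state (Theorem 5.3).

As a consequence, higher order elements improve the known error bounds in the plane. On rectangles we obtain the order $\frac45$ for quadratic elements and $\frac{2k}{2k+1}$ for degree $k\ge 2$ (Theorem 4.1). We do not claim that these orders are sharp. Active control bounds, $L^r$ costs with $r\neq2$ and variable coefficients are not treated.

The proof of the regularity theorem starts from the slack in the constraint. This function solves a plate equation where it is positive, and we show that its sign alone forces it to vanish to order $\frac32$ on the active set. That controls the variation of the control along the gradient of the state, but not across it. A large transversal oscillation would make the multiplier accumulate along a line. Near such a line the slack vanishes to second order, which turns out to exclude the oscillation.

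We finish with an account of earlier work. Optimality conditions were derived by Casas and Fernández [6]. Error bounds are given in [8] for bounded controls and in [9, 11, 16] for an $L^r$ cost with $r$ larger than the dimension. For the latter problem Ortner and Wollner [16] prove a fractional Sobolev regularity which does not imply continuity; see [17] for polygonal domains. Brenner, Sung and Wollner [2, 3] obtain $H^3$ regularity of the state in one dimension and pose the extension to higher dimensions as an open problem, formulated in [3] for componentwise bounds. For bounds on the state itself we refer to [5, 7, 10].

The exponent $\frac32$ for clamped plates goes back to Kondrat'ev, Kopáček, Lekveishvili and Oleinik [12], and a related monotonicity formula is given in [13]. Both works impose geometric conditions on the clamped set, which are not available here. Weighted positivity in logarithmic coordinates is Maz'ya's method, see [14]. Our planar example is built on the semicircle law found by Mora, Rondi and Scardia [15] for dislocations, and the three-dimensional example is modelled on Lebesgue's spine.

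## 2. Mathematical setting

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded domain, $\alpha,\delta>0$ and $y_0\in L^2(\Omega)$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2$. The control problem is

$$\min_{u\in L^2(\Omega)}J(u)=\frac12\|y-y_0\|^2+\frac\alpha2\|u\|^2,\quad\text{where } y\in H^1_0(\Omega),\ -\Delta y=u,\ |\nabla y|\le\delta\ \text{a.e.}\tag{2.1}$$

Dividing $y$, $u$, $y_0$ by $\delta$, we assume in the proofs that $\delta=1$. Let
$$Y=\{z\in H_0^1(\Omega)\mid \Delta z\in L^2(\Omega),\ |\nabla z|\le1\}.$$
By strict convexity (2.1) has a unique solution. Its state $y\in Y$ is characterized by

$$(\Delta y,\Delta(z-y))\ge(f,z-y)\quad\forall z\in Y,\qquad f:=\alpha^{-1}(y_0-y).\tag{2.2}$$

Note that $\alpha\|u\|^2\le\|y_0\|^2$ and $|y|\le\operatorname{diam}\Omega$.

**Lemma 2.1.** *Let $d=2$. Then $y\in H^3_{loc}(\Omega)$, and there is a finite measure $\lambda\ge0$ on the active set $\Sigma=\{x\in\Omega\mid|\nabla y(x)|=1\}$ such that*

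$$\int_\Omega\nabla u\cdot\nabla\varphi+\int_\Sigma\nabla y\cdot\nabla\varphi\,d\lambda=\int_\Omega f\varphi\qquad\forall\varphi\in C^1_c(\Omega).\tag{2.3}$$

*Proof.* By (2.2), $y$ minimizes $\mathcal E(z)=\frac12\|\Delta z\|^2-(f,z)$ over $Y$. For $\eta\in C_c^\infty(\Omega)$, a unit vector $e$ and small $|t|$, put $y_t(x)=y(x+t\eta(x)e)$ and $z_t=\frac12(y_t+y_{-t})$. With $a_\pm=(\nabla y)(x\pm t\eta e)$ and $b=\frac12(a_+-a_-)$ we have

$$|\nabla z_t|=\big|\tfrac12(a_++a_-)+t(e\cdot b)\nabla\eta\big|\le\sqrt{1-|b|^2}+C|t||b|\le1+Ct^2 .$$

Thus $z_t/(1+Ct^2)\in Y$ and $\mathcal E(y)\le\mathcal E(z_t)+Ct^2$. Since $y\in H^2_{loc}$, we have $\|z_t-y\|\le Ct^2$, and a change of variables shows that $t\mapsto\|\Delta y_t\|^2$ is smooth. The parallelogram identity now gives $\|\Delta(y_t-y_{-t})\|^2\le Ct^2$. Where $\eta\equiv1$, this bounds the difference quotients of $u$. Hence $y\in H^3_{loc}\subset C^1$.

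Let $T(\varphi)=(\Delta y,\Delta\varphi)-(f,\varphi)$. If $\varphi\in C_c^\infty(\Omega)$ and $c>\sup_\Sigma(\nabla y\cdot\nabla\varphi)^+$, then $(1-ct)y+t\varphi\in Y$ for small $t>0$. Therefore
$$-T(\varphi)\le|T(y)|\sup_\Sigma(\nabla y\cdot\nabla\varphi)^+ .$$
The Hahn–Banach and Riesz theorems on $C_0(\Sigma)$ yield $\lambda$, with mass at most $|T(y)|$. ∎

**Remark 2.2.** In the notation of [9], the adjoint state is $p=-\alpha u$ and the multiplier in $\Omega$ is $\alpha\nabla y\,\lambda$. All regularity statements about $u$ therefore apply to $p$.

## 3. Regularity in two dimensions

In this section $d=2$. We write $B_r(x)$ for open balls and $B_r=B_r(0)$.

### 3.1. Nonnegative solutions of the plate equation

For an open set $D$ and $F\in L^2(D)$ we write $w\in\mathcal P(D,F)$ if

$$w\in H^2(D),\qquad w\ge0,\qquad V:=\Delta w-F\ \text{ is harmonic in }\{w>0\}.$$

The zero set of $w$ is denoted by $\Sigma_w$. For such a function,

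$$\int V\Delta\varphi=0\quad\text{if }\varphi\in H^2(D)\text{ has compact support and }0\le\varphi\le Cw.\tag{3.1}$$

This follows by Maz'ya's truncation argument. An integration by parts gives
$$\int\frac{|\nabla\varphi|^4}{(\varphi+\epsilon)^2}=\int\frac{\operatorname{div}(|\nabla\varphi|^2\nabla\varphi)}{\varphi+\epsilon}\le C\int|D^2\varphi|\frac{|\nabla\varphi|^2}{\varphi+\epsilon},$$
so that $|\nabla\varphi|^2/\varphi\in L^2(\{\varphi>0\})$. Let $\Theta\ge0$ be smooth with $\Theta(s)=0$ for $s\le1$ and $\Theta(s)=s$ for $s\ge2$. By dominated convergence, $\epsilon\Theta(\varphi/\epsilon)\to\varphi$ in $H^2$. These functions have compact support in $\{w>0\}$, which proves (3.1).

We abbreviate $[w]=|D^2w|+|x|^{-1}|\nabla w|+|x|^{-2}|w|$.

**Lemma 3.1.** *There is a positive function $\Gamma\in H^2_{loc}(\mathbb R^2)$ with $|D^j\Gamma|\le C|x|^{-j}\min(1,|x|^{-1})$ for $j=0,1,2$, such that*

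$$\int_{B_1}[w]^2\le C\int_{\mathbb R^2}\Delta w\,\Delta(\Gamma w)$$

*for all compactly supported $w\in H^2(\mathbb R^2)$ with $w\ge0$ and $w(0)=0$.*

*Proof.* Let $t=\log|x|$, $\kappa=\frac98$ and

$$k(t)=\frac1{\cosh\kappa t},\qquad g(t)=\int_{-\infty}^te^{s-t}k(s)\,ds,\qquad K(t)=\int_t^\infty k,\qquad\Gamma=g+K .$$

Then $g'+g=k$, $\Gamma'=-g$, $\Gamma''=g-k$ and $g\le C\min(e^{\kappa t},e^{-t})$. As $\kappa>1$, $\Gamma$ has the stated regularity and bounds. By truncation and mollification we may assume that $w\in C_c^\infty(\mathbb R^2\setminus\{0\})$.

Write $w=e^tv(t,\theta)$. In this proof, norms and scalar products are taken in $L^2(0,2\pi)$ with respect to $\theta$, and primes denote $t$-derivatives. From
$$\Delta^2w=e^{-3t}\big(v''''+2v''_{\theta\theta}-2v''+(\partial_\theta^2+1)^2v\big)$$
we obtain $I:=\int\Delta w\,\Delta(\Gamma w)\,dx=\int(\Gamma Q-\Gamma''H)\,dt$, where

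$$Q=\|v''\|^2+2\|v'\|^2+2\|v_\theta'\|^2+\|v_{\theta\theta}+v\|^2,\qquad H=\|v\|^2+\|v_\theta\|^2+\|v'\|^2-(v,v'').$$

Put $N=\frac34\|v\|^2+\|v_\theta\|^2+\|v'\|^2+\frac12(v,v')$. Expanding the squares shows that

$$Q-H-N'+N=\|v''-v'+\tfrac14v\|^2+\tfrac12\|v'-\tfrac12v\|^2+2\|v'_\theta-\tfrac12v_\theta\|^2+a(v),$$

with $a(v)=\|v_{\theta\theta}\|^2-\frac52\|v_\theta\|^2+\frac9{16}\|v\|^2$.

We claim that $a(v)\ge0$. Let $\phi=v-\min_\theta v$. Since $v\ge\phi\ge0$, we have $a(v)\ge a(\phi)$. The function $\phi$ has a double zero, so starting from that zero it extends antiperiodically as an $H^2$ function. Expanding $\phi=\sum_{n\in\mathbb Z+1/2}c_ne^{in\theta}$, we find
$$a(\phi)=2\pi\sum(n^2-\tfrac14)(n^2-\tfrac94)|c_n|^2\ge0 .$$

Hence $Q-H\ge N'-N$, and
$$I=\int\big(KQ+g(Q-H)+kH\big)\ge\int KQ+\int k(H-N).$$
With $m=\|v\|^2$ we have $H-N\ge\frac14m-\frac14m'-\frac12m''$. Since $|k'|\le\kappa k$ and $k''\le\kappa^2k$,

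$$\int k(H-N)\ge\Big(\frac14-\frac\kappa4-\frac{\kappa^2}2\Big)\int km\ge-\frac23\int km .$$

The ordinary Fourier coefficients of $v\ge0$ satisfy $|v_{\pm1}|\le v_0$, whence $\|v\|^2\le3\|v_{\theta\theta}+v\|^2$. Consequently

$$\int km=2\int K(v,v')\le\sqrt{\tfrac32}\int K\big(2\|v'\|^2+\tfrac13\|v\|^2\big)\le\sqrt{\tfrac32}\int KQ .$$

Thus $I\ge(1-\sqrt{2/3})\int KQ$. The lemma follows, because $Q$ controls $v$ and its derivatives up to second order, and $K\ge K(0)$ for $t\le0$. ∎

**Lemma 3.2.** *Let $w\in\mathcal P(B_s(x),F)$ with $F\in L^8$, and put $A=\sup w+s^{7/4}\|F\|_{L^8}$. Then $w\in C^1$. If $\varrho=\operatorname{dist}(x,\Sigma_w)\le s/4$, then*

$$w(x)\le CA(\varrho/s)^{3/2},\qquad s|\nabla w(x)|\le CA(\varrho/s)^{1/2}.$$

*Proof.* Suppose first that $w\in\mathcal P(B_2,F)$, $w(0)=0$ and $\sup w+\|F\|_{L^8}\le1$. For a cut-off function $\eta$, (3.1) with $\varphi=\eta^4w$ and an integration by parts give
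$$\|\eta^2\Delta w\|^2\le C+C\|\eta\nabla w\|^2\le C+C\|\eta^2\Delta w\|.$$
Hence $\|w\|_{H^2(B_1)}\le C$.

Now let $\eta\in C_c^\infty(B_1)$ be nonnegative and equal to $1$ on $B_{1/2}$. For dyadic $r\le\frac12$ put $\Gamma_r=\Gamma(\cdot/r)$ and $E(r)=\int_{B_r}[w]^2$. We apply Lemma 3.1, rescaled, to $\eta w$, and we use (3.1) with $\varphi=\Gamma_r\eta^2w$. Outside $B_{1/2}$, $\Gamma_r$ and its derivatives up to second order are $O(r)$. Therefore $E(r)<\infty$ and

$$E(r)\le Cr+C\int_{B_{1/2}}|F|\min\Big(1,\frac r{|x|}\Big)[w]\le Cr+Cr\sum_{r\le r'\le1/2}(r')^{-1/4}E(r')^{1/2},$$

where $r'$ is dyadic. The number $S=\max_{r\le r'\le1/2}E(r')/r'$ thus satisfies $S\le C+CS^{1/2}$. So $E(r)\le Cr$, and Sobolev's inequality gives $\sup_{B_r}w\le Cr^{3/2}$.

In the general case we apply this in $B_{s/2}(x_0)$, where $x_0$ is a zero closest to $x$. We get $w\le CA(\varrho/s)^{3/2}$ in $B_\varrho(x)$. In this ball $\Delta^2w=\Delta F$, and the interior estimate
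$$\varrho|\nabla w(x)|\le C\big(\sup\nolimits_{B_\varrho(x)}w+\varrho^{7/4}\|F\|_{L^8}\big)$$
gives the second bound. Finally, $w\in W^{2,8}_{loc}$ outside $\Sigma_w$, and the two bounds show that $w\in C^1$ with $\nabla w=0$ on $\Sigma_w$. ∎

**Lemma 3.3.** *If $w\in\mathcal P(B_2,F)$ with $F\in L^\infty$, then $\Delta w\ge-C(\|\Delta w\|+\|F\|_{L^\infty})$ a.e. in $B_{1/2}$.*

*Proof.* Choose a Lebesgue point $s\in(1,2)$ of the map $r\mapsto V(r\,\cdot)\in L^2(\partial B_1)$ such that $\|V\|_{L^2(\partial B_s)}\le C\|V\|$. Let $g$ be the Poisson integral in $B_s$ of $\max(-V,\|F\|_{L^\infty})$, and put $\tilde V=V+g$. Then $\tilde V\ge\Delta w$ in $B_s$, $\tilde V\ge0$ on $\partial B_s$, and $\tilde V$ is harmonic where $w>0$.

Let $\varphi$ minimize $\int(\frac12|\nabla\varphi|^2+\tilde V\varphi)$ over the nonnegative functions in $H^1_0(B_s)$. By the regularity theory for the obstacle problem [4], $\varphi\in H^2(B_s)$ and $\Delta\varphi\le\tilde V$, with equality a.e. in $\{\varphi>0\}$. Testing with $(\varphi-w)^+$ gives $\varphi\le w$.

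We use (3.1) for $\tilde V$ and the function $\chi((s-|x|)/\epsilon)\varphi$, where $\chi\ge0$ is smooth, vanishes near $0$ and equals $1$ on $[1,\infty)$. The map $r\mapsto\partial_r\varphi(r\,\cdot)$ is continuous into $L^2(\partial B_1)$, so the choice of $s$ allows us to let $\epsilon\to0$. This yields

$$\int_{B_s}|\Delta\varphi|^2=\int_{B_s}\tilde V\Delta\varphi=\int_{\partial B_s}\tilde V\,\partial_n\varphi\le0 .$$

Hence $\varphi=0$ and $V\ge-g$. The interior bound for the Poisson integral completes the proof. ∎

The next lemma gives quadratic growth if the zero set comes close to every point of a segment.

**Lemma 3.4.** *Let $w\in\mathcal P(B_{r_0},F)$ with $r_0\le 1$ and $\|w\|_{H^2}+\|F\|_{C^\gamma}\le C_0$ for some $\gamma\in(0,1)$. Let $0<R\le L\le r_0/16$ and suppose that*

$$\operatorname{dist}((x_1,0),\Sigma_w)\le R+x_1^2/L\qquad\text{for }|x_1|\le L .$$

*Then, with $C=C(C_0,\gamma,r_0)$,*

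$$w(x)\le CL^{-1/2}\big(|x_2|+R+x_1^2/L\big)^2\qquad\text{in }B_L .$$

*Proof.* Let $\kappa\ge4$ be a constant to be fixed below, and put $\tau=\kappa^2R/L$ and $\ell=L/\kappa$. By Lemma 3.2, $w\le CL^{3/2}$ in $B_L$. This proves the assertion outside $B_\ell$, and in all of $B_L$ if $\tau>\frac1{16}$.

Let $\tau\le\frac1{16}$. We replace $w$ by $\ell^{-3/2}w(\ell\,\cdot)$ and $F$ by $\ell^{1/2}F(\ell\,\cdot)$. By Lemmas 3.2 and 3.3 we then have, with constants independent of $\kappa$,
$$w+|\nabla w|\le C,\qquad V\ge-C,\qquad\|F\|_{C^\gamma}\le C\qquad\text{in }B_1 .$$
The hypothesis becomes $\operatorname{dist}((x_1,0),\Sigma_w)\le\sigma/\kappa$, where $\sigma=\tau+x_1^2$. Put

$$b=|x_2|+\sigma,\qquad S=\sup_{B_1}w/b^2<\infty,\qquad A=1+\kappa^{-1/2}S .$$

We have to bound $S$. For $|x_1|\le\frac18$, Lemma 3.2 in the ball of radius $\sigma$ about $(x_1,0)$ gives

$$w(x_1,0)\le CA\sigma^2,\qquad|\nabla w(x_1,0)|\le CA\sigma.\tag{3.2}$$

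Let $U=\big((-\frac18,\frac18)\times(0,\frac18)\big)\setminus\Sigma_w$, and let $\Phi\in H^1_0(B_1)$ solve $\Delta\Phi=F(x_1,|x_2|)$. Schauder's estimate and symmetry give $|\partial_2\Phi|\le Cx_2$ in $U$. The function

$$H=2\partial_2(w-\Phi)-x_2V$$

is harmonic in $U$ and satisfies $H\le2\partial_2w+Cx_2$. On $\partial U$ the right hand side is at most $CAb$. This follows from (3.2) on $\{x_2=0\}$, from $\nabla w=0$ on $\Sigma_w$, and from $b\ge\frac1{64}$ on the remaining sides. Since $b-x_2^2$ is harmonic in $U$ and lies between $b/2$ and $b$, we infer $H\le CAb$ in $U$. Therefore

$$\mathcal Lw:=x_2\Delta w-2\partial_2w=-H-2\partial_2\Phi+x_2F\ge-CAb\quad\text{in }U.$$

On the other hand, $\mathcal L(b^2)=x_2(2+8x_1^2+4b)-4b\le-b$ in $U$. For large $C'$, the function $w-C'Ab^2$ is thus a strict subsolution of $\mathcal L$ in $U$, and it is nonpositive on $\partial U$. So $w\le C'Ab^2$ in $U$.

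The lower half of the square $(-\frac18,\frac18)^2$ is treated in the same way, and $b\ge\frac1{64}$ outside the square. We arrive at $S\le C(1+\kappa^{-1/2}S)$, and we fix $\kappa$ so large that the last term can be absorbed. ∎

### 3.2. Interior regularity of the control

From now on $y_0\in L^q(\Omega)$ with $q>2$. All estimates in this subsection are local: points range over a compact subset of $\Omega$ and radii are small. Constants depend only on that subset, on $\Omega,\alpha,\delta,q$ and on a bound for $\|y_0\|_{L^q}$.

The slack $w=\frac12(1-|\nabla y|^2)$ is nonnegative and belongs to $H^2_{loc}$. Its zero set is $\Sigma$, and
$$\nabla w=-D^2y\,\nabla y,\qquad\Delta w=\nabla y\cdot\nabla u-|D^2y|^2 .$$
In $\Omega\setminus\Sigma$ we have $-\Delta u=f$ and $y\in H^4_{loc}$. There the product rule gives

$$\Delta(\nabla y\cdot\nabla u)=\operatorname{div}G,\qquad G=2D^2y\,\nabla u+u\nabla u-f\nabla y .$$

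For an open set $D\Subset\Omega$ it follows that

$$w\in\mathcal P(D,F),\qquad F(x)=\frac1{2\pi}\int_D\frac{(x-z)\cdot G(z)}{|x-z|^2}\,dz-|D^2y(x)|^2 .\tag{3.3}$$

By Lemma 2.1, $G\in L^s(D)$ for all $s<2$ and $D^2y\in L^s(D)$ for all $s<\infty$. Hence $F\in L^8(D)$, and Lemma 3.2 shows that near $\Sigma$

$$w\le C\operatorname{dist}(\cdot,\Sigma)^{3/2},\qquad|\nabla w|\le C\operatorname{dist}(\cdot,\Sigma)^{1/2}.\tag{3.4}$$

Let $\rho(\xi)=\exp(-1/(1-|\xi|^2))$ in $B_1$ and $\rho=0$ elsewhere. Put $\Psi=\{(1+b\cdot\xi)\rho\mid b\in\mathbb R^2,\ |b|\le1\}$, so that $0\le\psi\le2\rho$ for $\psi\in\Psi$. With $\psi_{x,r}(z)=\psi((z-x)/r)$ we define

$$\Lambda_\psi(x,r)=\frac1r\int\psi_{x,r}\,d\lambda,\qquad\omega_\psi(x,r)=-\int\nabla y\cdot\nabla\psi_{x,r}\,d\lambda,\qquad\omega=\max_{\psi\in\Psi}|\omega_\psi| .$$

Thus $\Lambda_\psi$ is a one-dimensional density of $\lambda$. The quantity $\omega$ vanishes unless $B_r(x)$ meets $\Sigma$. It measures the oscillation of $u$, since (2.3) gives

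$$\omega_\psi(x,r)=\int\nabla u\cdot\nabla\psi_{x,r}+O(r)=\int y\,\Delta^2\psi_{x,r}+O(r).\tag{3.5}$$

**Lemma 3.5.** *Let $e$ be a unit vector, $\psi\in\Psi$ and $\vartheta=r^{-1}\lambda(B_r(x))\sup_{B_r(x)}|\nabla y-e|$. Then*

$$|r\,\partial_e\Lambda_\psi(x,r)-\omega_\psi(x,r)|\le C\vartheta,\tag{3.6}$$

$$r\,\partial_r\Lambda_\rho(x,r)\ge-2\omega(x,r)-C\vartheta,\tag{3.7}$$

$$|\omega_\psi(x+se,r)-\omega_\psi(x,r)|\le Cr+C|s|r^{-2}\sup_T\big(w+|\nabla y-e|^2\big),\tag{3.8}$$

*where $T$ is the $r$-neighbourhood of the segment from $x$ to $x+se$.*

*Proof.* We have $r\partial_e\Lambda_\psi=-\int e\cdot\nabla\psi_{x,r}\,d\lambda$, which gives (3.6).

Since $\rho$ is radially decreasing, $\rho+\xi\cdot\nabla\rho\le\partial_e\phi$ with $\phi=(e\cdot\xi)\rho$. Hence $r\partial_r\Lambda_\rho\ge-\int e\cdot\nabla\phi_{x,r}\,d\lambda$. As $\phi$ is a difference of two elements of $\Psi$, (3.7) follows.

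The derivative of the last integral in (3.5) with respect to $x$, in the direction $e$, is $\int(\partial_ey-1)\Delta^2\psi_{x,r}$. The identity $1-\partial_ey=w+\frac12|\nabla y-e|^2$ now gives (3.8). ∎

**Lemma 3.6.** *If $0<\gamma<1$ and $\omega(x,r)\le Cr^\gamma$ locally uniformly, then $u\in C^\gamma_{loc}(\Omega)$ and $y\in C^{2,\gamma}_{loc}(\Omega)$.*

*Proof.* Define a mollifier $j\ge0$ of unit mass by $\xi j(\xi)=-c\nabla\rho(\xi)$, and put $u_r(x)=r^{-2}\int u\,j_{x,r}$. By (3.5),
$$\partial_ru_r(x)=cr^{-1}\int u\,\Delta\rho_{x,r}=O(r^{\gamma-1}),$$
so that $|u-u_r|\le Cr^\gamma$. From $\nabla u_r=\nabla(u-u_{2r})_r+(\nabla u_{2r})_r$ we obtain
$$|\nabla u_r(x)|\le Cr^{\gamma-1}+\sup_{B_r(x)}|\nabla u_{2r}|.$$
Iteration up to a fixed radius gives $|\nabla u_r|\le Cr^{\gamma-1}$. The two bounds imply $u\in C^\gamma_{loc}$, and Schauder's estimate gives the assertion for $y$. ∎

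**Lemma 3.7.** *We have $\omega(x,r)\le Cr^{1/8}$, $y\in C^{2,1/8}_{loc}(\Omega)$ and $\lambda(B_r(x))\le Cr$. The function $F$ in (3.3) is Hölder continuous.*

*Proof.* Let $\epsilon=\frac1{100}$. By Lemma 2.1 and (3.5), $\nabla y\in C^{1-\epsilon}_{loc}$ and $\omega\le C$. For $x\in\Sigma$ and $e=\nabla y(x)$, (3.7) gives $r\partial_r\Lambda_\rho\ge-Cr^{-\epsilon}$. Integrating from $r$ to a fixed radius, we find $\lambda(B_r(x))\le Cr^{1-\epsilon}$. This extends to all $x$, because $\lambda$ is carried by $\Sigma$.

Suppose that $x_0\in B_r(x)\cap\Sigma$, and put $e=\nabla y(x_0)$ and $\ell=r^{6/7}$. In $B_{3\ell}(x_0)$ we have $|\nabla y-e|\le C\ell^{1-\epsilon}$ and $w\le C\ell^{3/2}$. We average (3.6) over the segment from $x$ to $x+\ell e$ and use (3.8). This gives

$$\omega(x,r)\le C\big(r^{1-\epsilon}\ell^{-1}+r^{-\epsilon}\ell^{1-\epsilon}+r+\ell^{5/2}r^{-2}\big)\le Cr^{1/8}.$$

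So $y\in C^{2,1/8}_{loc}$ by Lemma 3.6. For $x\in\Sigma$, (3.7) now yields $r\partial_r\Lambda_\rho\ge-Cr^{1/8}$, and therefore $\lambda(B_r(x))\le Cr$.

Next put
$$u^t=t^{-2}\sum_{i=1}^2\big(2y-y(\cdot+te_i)-y(\cdot-te_i)\big).$$
As $t\to0$, $u^t\to u$ locally uniformly and in $H^1_{loc}$. The constraint implies $\nabla y\cdot\nabla u^t\ge0$ on $\Sigma$. We test (2.3) with $\eta^2(u^t-u(x))$, where $\eta$ is a cut-off function between $B_r(x)$ and $B_{2r}(x)$. Dropping the nonnegative term $\int\eta^2\nabla y\cdot\nabla u^t\,d\lambda$ and letting $t\to0$, we obtain

$$\int_{B_r(x)}|\nabla u|^2\le Cr^{1/4}+Cr^{1/8}\big(r^{-1}\lambda(B_{2r}(x))+r\big)\le Cr^{1/8}.$$

Consequently $\int_{B_r(x)}|G|\le Cr^{1+\gamma}$ with $\gamma=\min(\frac1{16},1-\frac2q)$. By Morrey's estimate for potentials, the integral in (3.3) belongs to $C^\gamma$. ∎

We can now prove the main result.

**Theorem 3.8.** *Let $\Omega\subset\mathbb R^2$ be a bounded domain and $y_0\in L^q(\Omega)$, $q>2$. For every $D\Subset\Omega$, the solution of (2.1) satisfies*

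$$\|u\|_{C^{1/2}(\bar D)}+\|y\|_{C^{2,1/2}(\bar D)}\le C\big(D,\Omega,\alpha,\delta,q,\|y_0\|_{L^q}\big).$$

*Proof.* By Lemma 3.6 it suffices to bound $M(x,r)=r^{-1/2}\omega(x,r)$ locally. Suppose that $M(x',r')\ge M_0$. We derive a contradiction for large $M_0$. By Lemma 3.7, $M(x,r)\le Cr^{-3/8}$, so a large value $M$ can only occur at a radius $r\le CM^{-8/3}$. All points used below lie within distance $C/M_0$ of $x'$.

*Step 1: choice of a point and a scale.* There is a pair $(x,R)$ with $M:=M(x,R)\ge M_0$ such that

$$\omega(z,r)\le2Mr^{1/2}\qquad\text{for }|z-x|\le\tfrac1M,\quad R\le r\le R+\tfrac1M .\tag{3.9}$$

This is the usual doubling argument. We start from $(x',r')$ and, as long as (3.9) fails, pass to a pair that violates it. The value of $M$ at least doubles in each step, so the total displacement is at most $2/M_0$. The radius never decreases, so the process terminates.

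*Step 2: the multiplier accumulates.* Choose $\psi\in\Psi$ and $\varsigma\in\{-1,1\}$ with $\varsigma\omega_\psi(x,R)=MR^{1/2}$. Choose $x_*\in B_R(x)\cap\Sigma$ and put $e=\nabla y(x_*)$ and $z_s=x+\varsigma se$. Let $\ell\le R^{1/2}$ be maximal such that

$$|\omega_\psi(z_s,R)-\omega_\psi(x,R)|\le\tfrac12MR^{1/2}\qquad\text{for }0\le s\le\ell .\tag{3.10}$$

For these $s$ we have $\omega_\psi(z_s,R)\ne0$, so that $B_R(z_s)$ meets $\Sigma$. Let $T$ be the union of these balls. By (3.4), $w\le CR^{3/2}$ and $|\nabla w|\le CR^{1/2}$ in $T$.

The function $v(s)=\nabla y(z_s)-e$ satisfies $\varsigma v'=-\nabla w-D^2y\,v$ and $|v(0)|\le CR$. Since $D^2y$ is bounded and $\ell\le R^{1/2}$, Gronwall's inequality gives

$$|\nabla y-e|\le CR\qquad\text{in }T.\tag{3.11}$$

By (3.6) and Lemma 3.7, $\frac d{ds}\Lambda_\psi(z_s,R)\ge\frac12MR^{-1/2}-C\ge\frac14MR^{-1/2}$. Since $0\le\Lambda_\psi\le2\Lambda_\rho$, we infer

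$$\Lambda_\rho(z_\ell,R)\ge\tfrac18M\ell R^{-1/2}.\tag{3.12}$$

The left hand side is bounded, so $\ell\le CR^{1/2}/M<R^{1/2}$. Hence equality holds in (3.10) at $s=\ell$, and (3.8) and (3.11) give

$$\tfrac12MR^{1/2}\le CR+C\ell+C\ell R^{-2}\sup_Tw .\tag{3.13}$$

Inserting $w\le CR^{3/2}$, we find $\ell\ge cMR$.

*Step 3: the active set follows a line.* Put $L=\epsilon\ell^2/R$, where $\epsilon\in(0,1)$ will be fixed independently of $M_0$. By Step 2, $L\le CM^{-2}$ and $L/\ell\ge c\epsilon M$. For large $M_0$ we thus have $2R\le2\ell\le L\le\frac1{2M}$.

Let $|s|\le L$ and $r=R+s^2/L$. We integrate (3.7) at $z_\ell$ from $R$ to $r$. We then integrate (3.6), with radius $r$, from $z_\ell$ to $z_\ell+se$. Using (3.9), (3.11) and Lemma 3.7, we obtain

$$\Lambda_\rho(z_\ell+se,r)\ge\Lambda_\rho(z_\ell,R)-CMr^{1/2}-C\frac{|s|}r\big(Mr^{1/2}+|s|+r\big).$$

Since $r\le2L$ and $s^2\le rL$, (3.12) yields

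$$\Lambda_\rho(z_\ell+se,r)\ge\Big(\frac1{8\sqrt\epsilon}-C\Big)ML^{1/2},$$

with $C$ independent of $\epsilon$. We fix $\epsilon$ so that the right hand side is positive. Then

$$\operatorname{dist}(z_\ell+se,\Sigma)\le R+s^2/L\qquad\text{for }|s|\le L .$$

*Step 4: conclusion.* By Step 3 and Lemma 3.7 we may apply Lemma 3.4, with origin $z_\ell$ and first coordinate direction $e$. We have $T\subset B_L(z_\ell)$, and in $T$ the new coordinates satisfy $|x_2|+x_1^2/L\le CR$. Hence $w\le CL^{-1/2}R^2$ in $T$. Now (3.13) becomes

$$\tfrac12MR^{1/2}\le CR+C\ell+C\ell L^{-1/2}\le CR^{1/2}.$$

This is impossible for large $M_0$. ∎

### 3.3. Regularity up to the boundary

**Theorem 3.9.** *Let $\Omega\subset\mathbb R^2$ be a rectangle, or a smooth bounded convex domain whose boundary has positive curvature. If $y_0\in L^q(\Omega)$, $q>2$, then*
$$u\in H^1_0(\Omega)\cap C^{1/2}(\bar\Omega),\qquad y\in H^3(\Omega)\cap C^{2,1/2}(\bar\Omega).$$

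*Proof.* For a rectangle we extend $y_0$ by odd reflections to a flat torus $\mathbb T$. The minimizer of $\frac12\|z-y_0\|^2+\frac\alpha2\|\Delta z\|^2$ over $\{z\in H^2(\mathbb T)\mid|\nabla z|\le1\}$ is unique, and therefore odd. It is thus the odd extension of $y$. The proofs of Lemma 2.1 and Theorem 3.8 apply on $\mathbb T$ without change.

In the second case we begin with an argument of Brezis and Stampacchia [4]. Let $z\in H^1_0\cap H^2$ solve $z-\epsilon\Delta z=y$. The distance to $\partial\Omega$ is concave, so it bounds $|z|$ by the maximum principle. The maximum principle for $z(\cdot+a)-z$ in $\Omega\cap(\Omega-a)$ then gives $|z(\cdot+a)-z|\le|a|$, that is, $z\in Y$.

By (2.2), $(\Delta z,\Delta(z-y))\ge(f,z-y)$. For $v=-\Delta z=(y-z)/\epsilon\in H^1_0$ this reads $\|\nabla v\|^2\le(f,v)$. Letting $\epsilon\to0$, we obtain $u\in H_0^1(\Omega)$, and hence $y\in H^3(\Omega)$ and $w\in H^2(\Omega)$.

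On $\partial\Omega$ we have $y=\Delta y=0$. With the curvature $\varkappa>0$ and the outer normal $n$, this implies
$$\partial_nw=\varkappa(\partial_ny)^2=\varkappa(1-2w).$$
Suppose that $w(x_0)=0$ for some $x_0\in\partial\Omega$. Consider $w_r=r^{-1}w(x_0+r\,\cdot)$ on $B_1\cap r^{-1}(\Omega-x_0)$. Since $\|D^2w_r\|\to0$ as $r\to0$, there are affine functions $l_r$ with $\|w_r-l_r\|_{H^2}\to0$. In particular $l_r(0)\to0$ and, by continuity of $w$, $r|\nabla l_r|\to0$. The trace theorem now gives $\nabla l_r\cdot n(x_0)\to\varkappa(x_0)$. But then $w_r(-\frac12n(x_0))\to-\frac12\varkappa(x_0)<0$, which contradicts $w\ge0$.

Thus $\Sigma\Subset\Omega$. Near $\partial\Omega$ we have $-\Delta u=f$, so that $u$ belongs to $H^2\subset C^{1/2}$ there. Theorem 3.8 and Schauder's estimate complete the proof. ∎

**Remark 3.10.** In the situation of Theorem 3.9 the control is bounded. It therefore also solves the problem with box constraints, case (I) of [9], whenever the box contains its range.

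## 4. Finite element discretization

Let $\Omega$ be a rectangle and $\mathcal T_h$ a quasi-uniform family of triangulations with mesh size $h\le 1$. Let $X_h\subset H_0^1(\Omega)$ be the space of continuous piecewise polynomials of degree $k\ge2$. The Ritz projection $R_h$ onto $X_h$ satisfies

$$\|z-R_hz\|\le Ch\|z\|_{H^1},\quad\|\nabla(z-R_hz)\|\le Ch^2\|z\|_{H^3},\quad\|z-R_hz\|_{W^{1,\infty}}\le Ch^k\|z\|_{W^{k+1,\infty}}\tag{4.1}$$

for $z\in H_0^1(\Omega)$ with the indicated regularity, see [1, Chapters 5 and 8]. The discrete problem is

$$\min_{u\in L^2(\Omega)}J_h(u)=\frac12\|y_h-y_0\|^2+\frac\alpha2\|u\|^2\quad\text{subject to }|\nabla y_h|\le\delta\text{ a.e.},\tag{4.2}$$

where $y_h\in X_h$ solves $(\nabla y_h,\nabla v_h)=(u,v_h)$ for all $v_h\in X_h$. It has a unique solution $u_h$, which belongs to $X_h$. For $k=2$ the constraint has to be imposed only at the three vertices of each triangle.

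**Theorem 4.1.** *Let $\Omega$ be a rectangle, $y_0\in L^q(\Omega)$ with $q>2$, and $k\ge2$. The solutions of (2.1) and (4.2) satisfy*

$$\|u-u_h\|+\|y-y_h\|\le Ch^{\frac{2k}{2k+1}} .$$

*Proof.* As in [16] we compare the optimal values. For a function $z$ on $\Omega$, let $z_\epsilon$ be the convolution of its odd periodic extension with a radial mollifier of width $\epsilon$. This operation preserves the boundary condition and the gradient bound. Since $u\in H^1_0$, we may insert $(y_h)_\epsilon$ into (2.2), integrate by parts and let $\epsilon\to0$. We obtain
$$(\nabla u,\nabla(y_h-y))\ge(f,y_h-y).$$
Moreover, $(\nabla u,\nabla y)=\|u\|^2$ and $(\nabla u,\nabla y_h)=(R_hu,u_h)$. Hence, by (4.1) and Theorem 3.9,

$$\begin{aligned}(u,u_h-u)-(f,y_h-y)&\ge(u-R_hu,u_h)\\&=(u-R_hu,u_h-u)+(\nabla(u-R_hu),\nabla(y-R_hy))\\&\ge-Ch\|u-u_h\|-Ch^2 .\end{aligned}$$

Expanding $J_h(u_h)$ about $(u,y)$ and using Young's inequality, we find

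$$\frac12\|y-y_h\|^2+\frac\alpha4\|u-u_h\|^2\le J_h(u_h)-J(u)+Ch^2 .\tag{4.3}$$

Theorem 3.9 gives $\|y_\epsilon\|_{W^{k+1,\infty}}\le C\epsilon^{3/2-k}$, so that
$$\|y_\epsilon-R_hy_\epsilon\|_{W^{1,\infty}}\le\tau:=Ch^k\epsilon^{3/2-k}.$$
The control $u_\epsilon/(1+\tau)$ has the discrete state $R_hy_\epsilon/(1+\tau)$ and is therefore feasible for (4.2). Since $\|u_\epsilon\|\le\|u\|$ and $\|y_\epsilon-y\|\le C\epsilon^2$, we conclude that

$$J_h(u_h)-J(u)\le C\big(\epsilon^2+h^k\epsilon^{3/2-k}\big).$$

We choose $\epsilon=h^{2k/(2k+1)}$ and insert the result into (4.3). ∎

## 5. Examples

Both examples are obtained by linearizing the constraint at the state $x_1$.

**Lemma 5.1.** *Let $d\in\{2,3\}$. Suppose that for every $\beta\in(0,1]$ there are a compact set $S\subset B_2$, a finite measure $\lambda\ge0$ on $S$ and a function $Z\in C^1(B_3)$ with $\Delta Z\in L^\infty(B_3)$, such that*

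*(i) $\nabla Z=0$ on $S$, while $\partial_1Z>0$ and $|\nabla Z|^2\le C\partial_1Z$ in $\bar B_2\setminus S$;*

*(ii) $\Delta^2Z+\beta Z+\partial_1\lambda\in C^\infty(B_3)$.*

*Then for all $\Omega,\alpha,\delta$ there are $y_0\in C_c^\infty(\Omega)$ and a ball $B_{2s}(x_0)\subset\Omega$ in which the solution of (2.1) is a nonzero multiple of $(\Delta Z)((x-x_0)/s)$. Here $Z$ corresponds to $\beta=s^4/\alpha$.*

*Proof.* Let $\chi$ be smooth with bounded support, $\chi=1$ on $[0,2]$, $0\le\chi<1$ on $(2,\infty)$ and $-\frac12\le r\chi'(r)\le0$. Then $g=x_1\chi(|x|)$ satisfies $|\nabla g|\le\max(\chi,\frac12)$.

The substitution $y(x)=\delta s\,\hat y((x-x_0)/s)$ with small $s$ reduces the problem to the case where $\delta=1$, $\alpha=1/\beta$, and $\Omega$ contains $\bar B_3$ and the support of $g$. Let $\zeta\in C_c^\infty(B_3)$ equal $1$ near $\bar B_2$, and put $y=g-\epsilon\zeta Z$.

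For small $\epsilon>0$, (i) gives $|\nabla y|^2=1-2\epsilon\partial_1Z+\epsilon^2|\nabla Z|^2\le1$ in $\bar B_2$. Outside $B_2$, we have $|\nabla g|=1$ only on $\partial B_2$, where $\nabla g\cdot\nabla Z>0$. By compactness, $y\in Y$ for small $\epsilon$.

By (ii), $Z$ is smooth outside $S$, and $\beta y_0:=\Delta^2y+\beta y-\epsilon\partial_1\lambda$ belongs to $C_c^\infty(\Omega)$. For smooth $\varphi$,

$$(\Delta y,\Delta\varphi)-\beta(y_0-y,\varphi)=-\epsilon\int\partial_1\varphi\,d\lambda .$$

We insert mollifications of $z-y$ with $z\in Y$. Since $\partial_1z\le1$, $y\in C^1$ and $\partial_1y=1$ on $S$, the limit gives (2.2). ∎

### 5.1. A square root singularity in two dimensions

**Theorem 5.2.** *For every bounded domain $\Omega\subset\mathbb R^2$ and all $\alpha,\delta>0$ there is $y_0\in C_c^\infty(\Omega)$ such that the solution of (2.1) does not belong to $C^\gamma_{loc}(\Omega)$ for any $\gamma>\frac12$.*

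*Proof.* Let $S=[-1,1]\times\{0\}$ and $d\lambda=4\sqrt{1-x_1^2}\,dx_1$ on $S$. Let $H$ be holomorphic in the upper half plane, with $H''(z)=\sqrt{z^2-1}\sim z$ at infinity and $H(1)=H'(1)=0$. Define $Z^0=\operatorname{Re}H+x_2\operatorname{Im}H'$ for $x_2\ge0$, and extend it evenly in $x_2$. For $x_2>0$,

$$\partial_2Z^0=x_2\operatorname{Re}H'',\qquad\Delta Z^0=2\operatorname{Re}H'',\qquad\partial_2\partial_1Z^0=x_2\operatorname{Re}(1-z^{-2})^{-1/2}\ge0 .$$

Thus $Z^0\in C^1(\mathbb R^2)$, and the jump of $\partial_2\Delta Z^0$ across the axis gives $\Delta^2Z^0=-\partial_1\lambda$. Furthermore, $\partial_1Z^0(t,0)$ vanishes for $|t|\le1$ and equals $\int_1^{|t|}\sqrt{s^2-1}\,ds$ for $|t|>1$.

It remains to account for the term $\beta Z$. Let $A=\frac1{8\pi}|x|^2+A_1$, with $A_1=O(|x|^6)$, be the radial power series solution of $\Delta^2A+\beta A=0$. Then $(\Delta^2+\beta)(A\log|x|)$ is the Dirac measure plus a smooth function. Put
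$$Z^1=-\partial_1\big((A_1\log|x|)*\lambda\big).$$
This function belongs to $C^4$ and is even in $x_2$. Since $Z^0+\partial_1\big((\frac1{8\pi}|x|^2\log|x|)*\lambda\big)$ is biharmonic, $Z^0+Z^1$ satisfies (ii).

For a smooth function $a$, let $I[a](t)=\int_{-1}^1a(t-s)\log|t-s|\sqrt{1-s^2}\,ds$. For $|t|<1$,

$$I[a]'(t)=I[a'](t)+\int_{-1}^1\frac{a(t-s)-a(0)}{t-s}\sqrt{1-s^2}\,ds+\pi a(0)t .$$

By induction, all derivatives of $I[a]$ are bounded in $(-1,1)$. Hence there is $b\in C^\infty(\mathbb R)$ with $b=Z^1(\cdot,0)$ on $[-1,1]$. We set

$$Z=Z^0+Z^1-b(x_1)+C_1x_1x_2^2 .$$

As $|t|\downarrow1$ we have $\partial_1Z^1(t,0)-b'(t)=O((|t|-1)^3)$, whereas $\partial_1Z^0(t,0)\ge c(|t|-1)^{3/2}$. After decreasing $b'$ away from $[-1,1]$, we thus have $\partial_1Z(t,0)>0$ for $1<|t|\le3$. For large $C_1$,
$$\partial_1Z(x)\ge\partial_1Z(x_1,0)+x_2^2,\qquad|\partial_2Z|\le C|x_2|\qquad\text{in }B_3,$$
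which proves (i). On the axis near $t=1$, $\Delta Z$ differs from $2\sqrt{(t^2-1)^+}$ by a $C^2$ function. Lemma 5.1 completes the proof. ∎

### 5.2. A discontinuous control in three dimensions

**Theorem 5.3.** *For every bounded domain $\Omega\subset\mathbb R^3$ and all $\alpha,\delta>0$ there is $y_0\in C_c^\infty(\Omega)$ such that the solution of (2.1) has no representative that is continuous in $\Omega$.*

*Proof.* Write $t=x_1$ and $\sigma=x_2^2+x_3^2$, so that $\Delta=\partial_t^2+4\sigma\partial_\sigma^2+4\partial_\sigma$ on functions of $(t,\sigma)$. For a small parameter $\eta>0$ and $|t|<1$, put

$$\mu(t)=\eta\,e^{-1/(1-t^2)},\qquad P(t)=e^{-1/\mu(t)},\qquad m(t)=t\mu(t),$$

and extend these functions by zero. The active set will be the spindle $S=\{|t|\le1,\ \sigma\le P(t)\}$. All constants below are independent of $\eta$.

We call a function on $(-1,1)$ *moderate* if it and each of its derivatives are $O(\mu^{-N})$, with $N$ depending on the order. Examples are $1/\mu$ and $P'/P$. Let $\mathcal N$ be the class of products of $P$ with moderate functions. It is closed under differentiation. Its elements extend by zero to smooth functions on $\mathbb R$ whose derivatives of every order are $O(\eta)$.

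*Step 1: construction.* Let $c_*=\frac18(2/\mu-3)m''$, $b_0=mP+c_*P^2$ and $b_1=m$. Define $b_j$ for $j\ge2$ by

$$b_j''''+\beta b_j+8(j+1)^2b_{j+1}''+16(j+1)^2(j+2)^2b_{j+2}=0,\qquad j\ge0 .$$

Borel's construction gives a smooth function $W=b_0+b_1\sigma+\sigma^2\tilde W(t,\sigma)$ with Taylor series $\sum b_j\sigma^j$. The function $\tilde W$ is odd in $t$ and vanishes for $|t|\ge1$, and its derivatives of every order are $O(\eta)$. By the recursion, $(\Delta^2+\beta)W$ vanishes to infinite order at $\sigma=0$. For $\sigma>0$ we have
$$\Delta(W\log\sigma)=(\Delta W)\log\sigma+8W_\sigma .$$
Hence $(\Delta^2+\beta)(W\log\sigma)$ extends smoothly across the axis.

We write $W\log\sigma=m(\sigma+P)\log\sigma+g$, where $g=(c_*P^2+\sigma^2\tilde W)\log\sigma$. Let $\Pi g$ be the quadratic Taylor polynomial of $g$ in $\sigma$ at $\sigma=P(t)$. Both $g(t,P)$ and $g_\sigma(t,P)$ belong to $\mathcal N$. Since $b_2+\frac18m''\in\mathcal N$, we also have

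$$g_{\sigma\sigma}(t,P)\in-c_*+(3-2/\mu)b_2+\mathcal N=\mathcal N .$$

Thus the coefficients of $\Pi g$ lie in $\mathcal N$. Let $l(t)$ be smooth and odd, with $l=0$ on $[-1,1]$ and $l'>0$ elsewhere. We set $Z=0$ in $S$ and

$$Z=W\log\sigma+t(\sigma+P)-2m(\sigma-P)-\Pi g+l\qquad\text{outside }S.\tag{5.1}$$

For $|t|\ge1$ this means $Z=t\sigma+l$. For $|t|<1$ it means $Z=Z^0+Z^1$, where

$$Z^0=mP\,E(\sigma/P),\qquad E(\tau)=(\tau+1)\log\tau-2(\tau-1),\qquad Z^1=\frac12\int_P^\sigma(\sigma-s)^2g_{\sigma\sigma\sigma}(t,s)\,ds .$$

Note that $E(1)=E'(1)=E''(1)=0$ and $E'''(1)=1$. Since $m''$ and $\tilde W$ are odd in $t$, we have for $P\le s\le1$

$$|g_{\sigma\sigma\sigma}(t,s)|\le\frac{C|t|}{\mu s},\qquad|\partial_tg_{\sigma\sigma\sigma}(t,s)|\le\frac{C}{\mu^Ns},\qquad|P'|\le\frac{C|t|P}{\mu^2}.\tag{5.2}$$

The function $Z$ is bounded in $B_3$ and of class $C^2$ away from the tips $\pm e_1$. Outside $S$, $\Delta Z-(\Delta W)\log\sigma$ is the restriction of a smooth function, and $\Delta W=4m+b_0''+O(\sigma)$. As $|\log\sigma|\le1/\mu$ for $P\le\sigma\le1$, $\Delta Z$ is bounded. The tips are therefore removable singularities, and $Z\in C^1(B_3)$.

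*Step 2: condition (i).* For $|t|\ge1$ it is immediate. For $|t|<1$ put $a=2t^2/(1-t^2)^2$, so that $m'=(1-a)\mu$ and $mP'=-aP$. Recall that $|\nabla Z|^2=Z_t^2+4\sigma Z_\sigma^2$.

If $\sqrt P\le\sigma\le9$, then (5.1) gives $|Z_\sigma|\le C$ and
$$Z_t=\sigma(1+m'\log\sigma)+O(\eta\sigma)\ge\sigma/4 .$$
Here we used $m'=O(\eta)$ for $\sigma\ge1$, and $m'\log\sigma\ge\mu\log\sigma\ge-\frac12$ for $\sigma\le1$.

If $P<\sigma<\sqrt P$, put $\tau=\sigma/P$, $L=\log\tau$, $\xi=1-1/\tau$ and $D=\tau-1-L$. Then $\mu L\le\frac12$, and for $\tau>1$ we have the elementary inequalities

$$c\tau\xi^2L\le E\le LD,\qquad D\ge c\tau\xi^2,\qquad0\le E'\le\xi L .$$

Since $\tau E'-E=D$, they imply

$$Z^0_t=P\big((1-a)\mu E+aD\big)\ge P\big(\mu E+\tfrac a2D\big)\ge c\sigma\xi^2(\mu L+t^2),\qquad|Z^0_\sigma|\le|t|\xi .$$

By (5.2), with a larger $N$,
$$|Z^1_t|\le C\sigma\mu^{-N}\cdot\sigma\xi^2(\mu L+t^2),\qquad|Z^1_\sigma|\le C\sigma\mu^{-N}\cdot|t|\xi .$$
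In this range $\sigma\mu^{-N}\le C\eta$. For small $\eta$ we conclude that $Z_t\ge c\sigma\xi^2(\mu L+t^2)>0$ and $\sigma Z_\sigma^2\le CZ_t$. As $Z_t$ is bounded, (i) holds.

*Step 3: condition (ii).* By Step 1, $(\Delta^2+\beta)Z$ agrees outside $S$ with a smooth function $\Phi$. This function is odd in $t$ and bounded in $B_3$ independently of $\eta$.

On $\partial S$ let $\nu=|\nabla(\sigma-P)|=(P'^2+4P)^{1/2}$. The outer normal has first component $-P'/\nu$. The exterior normal derivative of $\Delta Z$ is $Z_{\sigma\sigma\sigma}\nu^3$, and (5.2) gives
$$Z_{\sigma\sigma\sigma}=mP^{-2}(1+O(\eta))\qquad\text{on }\partial S.$$
Therefore, away from the tips,

$$\Delta^2Z+\beta Z=(1-\mathbf 1_S)\Phi+Z_{\sigma\sigma\sigma}\nu^3\,dS .\tag{5.3}$$

The surface term is a finite measure, because $\nu^2\le CP$ and the area element is $\pi\nu\,dt$ after integration over the angle. Since $\Delta Z$ is bounded, a cut-off argument shows that (5.3) holds across the tips as well.

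The function $\lambda_0(t)=-Z_{\sigma\sigma\sigma}\nu^4/P'$, evaluated on $\partial S$, is even and satisfies
$$\lambda_0\ge8|m|/|P'|\ge c\mu^3e^{1/\mu}.$$
It thus tends to infinity uniformly as $\eta\to0$. For $0<\sigma<P(0)$ let $t_\sigma\in(0,1)$ solve $P(t_\sigma)=\sigma$. Let $\lambda$ be the measure on $S$ with density

$$\lambda_0(t_\sigma)+\int_{t_\sigma}^t\Phi(s,\sigma)\,ds,\qquad|t|\le t_\sigma .$$

For small $\eta$ this density is positive. It is integrable, since the surface term in (5.3) is finite. As $\Phi$ is odd, it equals $\lambda_0$ at both ends $t=\pm t_\sigma$. Consequently
$$\partial_1\lambda=\mathbf 1_S\Phi-Z_{\sigma\sigma\sigma}\nu^3\,dS ,$$
and adding this to (5.3) gives (ii).

Finally, $\Delta Z=0$ in the interior of $S$, whereas $\Delta Z=4t+l''(t)$ for $t>1$. Both open sets have $e_1$ in their closure, and the limits of $\Delta Z$ at $e_1$ are $0$ and $4$ respectively. The theorem follows from Lemma 5.1. ∎
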